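# STRIP with Counters: A Simple Proof for Stream Learning of Influence Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The influence of one user of a social network on another can be measured by the fraction of their actions that spread from the first to the second. Kutzkov, Bifet, Bonchi and Gionis showed that, for constants $p$ and $\varepsilon$, all influence probabilities of value at least $p$ can be learned to relative error $\varepsilon$ in one pass with $\mathcal O(n\log n)$ words, where $n$ is the number of users.

We give a short proof of their theorem for all values of the parameters. One counter per user fixes the sampling rate independently of the hash function. The analysis then consists of two applications of Chebyshev's inequality and a median. A third application gives their sliding-window theorem, with a smaller space bound.

We assume that a user performs each action at most once. We show that the theorem is false without some convention on repeats, and that in the landmark model it suffices to count first performances only.

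**Keywords:** Influence learning, data streams, coordinated sampling, pairwise independence.

## 1. INTRODUCTION

A social platform produces a long stream of actions, and one would like to know how often the actions of a user are taken up by each follower. The stream, and even the set of edges, may be too large to store. The STRIP algorithms of Kutzkov et al. [13] therefore keep a small sketch for each user and estimate the influence along an edge from the sketches of its endpoints. Their main result, Theorem 4 of [13], bounds the time and space this takes.

STRIP samples the $k$ actions of the two users that have the smallest hash values. The cutoff of this sample is itself random, and the known analyses spend their effort on controlling it.

In this paper we avoid the random cutoff. If two users have performed $c_u$ and $c_v$ actions, then their union has size $c_u+c_v$ up to a factor of two. So we sample the actions that hash below $k/(c_u+c_v)$, a number that does not depend on the hash function. This number is unknown while the stream is read, so each user stores the $2k$ actions of smallest hash value. The limit on storage needs no analysis of its own: *whenever the size of the sample is close to its expectation, the whole sample has been stored.*

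**Paper contributions and roadmap.** The results below concern edges of influence probability at least $p$, and streams in which no user repeats an action.

- For the landmark model we prove Theorem 4 of [13], with update time proportional to $\log\frac1{\varepsilon p}$ in place of $\log^2\frac1{\varepsilon p}$ (Section 4.2). The proof uses only Chebyshev's and Markov's inequalities and textbook data structures.
- For sliding windows over time-ordered streams, the same argument proves Theorem 5 of [13] and removes a factor $\log^2\frac1{\varepsilon p}$ from its space bound (Section 4.3).

For completeness, Section 4.1 includes the accompanying lower bound. Section 2 compares our proof with earlier ones, Section 3 contains the probabilistic facts, and the Appendix treats repeated actions. We do not consider the superlinear and sublinear memory settings of [13].

## 2. BACKGROUND AND RELATED WORK

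**Learning influence probabilities.** The measure of influence is due to Goyal et al. [10]. The streaming bounds in [13] rest on a hypergeometric variance estimate and on the min-wise independent families of Feigenblat et al. [7]. For windows, [13] uses exponential histograms [6] with about $1/(\varepsilon p)$ buckets of each size, and bounds how many small hash values fall in one bucket.

**Sampling with a random cutoff.** Thorup [14] proved that pairwise independence suffices for the bottom-$k$ estimator; Aamand et al. [1] give a compact version of his argument. It yields the landmark theorem, and is the simplest earlier proof we know. It brackets the $k$-th smallest hash value between two fixed thresholds, and transfers four tail bounds at these thresholds to the bottom-$k$ sample. Our proof has one threshold, two tail bounds and no transfer step, and it need not assume that the hash function is collision-free. In exchange we change the estimator and add a counter.

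Gibbons and Tirthapura [8, 9] also use pairwise independence, both for whole streams and for windows. Their sampling level is determined by overflow and so depends on the hash function. Their analysis must account for the different levels that may be chosen.

**Sampling with a fixed cutoff.** Choosing the rate from the size of the set goes back to Broder [4]. The closest work is by Bury et al. [5], who select a rate with exact counters and apply Chebyshev's inequality to the numerator and denominator of a similarity. We use the same calculation and claim no novelty for it. Their algorithm supports deletions and keeps, for each of logarithmically many rates, a table quadratic in the sample size. It does not give the bounds of [13].

Thorup [14] notes that fixed-threshold sampling is easy to analyze, but that capping the number of samples introduces dependencies. Our contribution is to observe that with counters and a bottom-$2k$ container these dependencies never enter the proof, in either streaming model.

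## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph. The stream $\mathcal S$ consists of $s$ triples $(u,a,t)$, meaning that user $u$ performs action $a$ at time $t$. It is fixed independently of the random choices of the algorithm. Each pair $(u,a)$ occurs at most once. This is the data model of [11], and it is implicit in [13], whose sketches hold one time per action.

Let $A_u$ be the set of actions of $u$, and let $A_{u|v}=A_u\cup A_v$. For a given $\tau>0$, let $A_{u2v}$ be the set of actions that $u$ and $v$ perform at times $t_u,t_v$ with $0<t_v-t_u\le\tau$. The *influence probability* of an edge $(u,v)$ is
$$p_{uv}=|A_{u2v}|\,/\,|A_{u|v}|,$$
with $0/0=0$. This defines the *landmark model*.

In the *sliding-window model*, triples arrive in time order and only those in a window $W$ count, where $W$ is an interval of fixed length ending at the present time. A superscript $W$ marks the resulting quantities. We write $w$ for the largest number of actions of one user in any window. The algorithm need not know $w$.

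Space is measured in words. A word holds a user, an action, a time or a counter, and arithmetic takes constant time. Estimates are reported after the stream has been read, one edge at a time, so $E$ is never stored. In asymptotic bounds, $\log x$ means $\max\{1,\log_2x\}$. We fix $0<\varepsilon,\delta<1$ and $0<p\le1$, and set
$$k=\lceil 432/(\varepsilon^2p)\rceil .$$

**Hashing.** Identify the actions with elements of $\mathbb Z_Q$, for a prime $Q$ that fits in a word. Following [15], choose $\alpha,\beta\in\mathbb Z_Q$ independently and uniformly, and let
$$h(a)=((\alpha a+\beta)\bmod Q)/Q .$$
For $a\ne b$, the map $(\alpha,\beta)\mapsto(\alpha a+\beta,\alpha b+\beta)$ is a bijection of $\mathbb Z_Q^2$. Hence the hash values are pairwise independent and uniform on the multiples of $1/Q$ in $[0,1)$.

**Sampling.** For $N\le k$ let $q(N)=1$. For $N>k$ let $q(N)$ be $k/N$ rounded up to a multiple of $1/Q$. Given a rate $q=q(N)$, the *sample* of a set $D$ of actions is
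$$\sigma(D)=\{a\in D: h(a)<q\}.$$

FACT 1. *Let $N$ and $D$ be fixed independently of $h$, with $pN/4\le|D|\le N$, and let $q=q(N)$. With probability at least $11/12$,*
$$\big||\sigma(D)|-q|D|\big|\le\tfrac{\varepsilon}{3}\,q|D|. \tag{1}$$
*Moreover, (1) implies $|\sigma(D)|\le2k$.*

PROOF. If $N\le k$, then $\sigma(D)=D$ and both claims are immediate. Otherwise let $\mu=q|D|$. From $k/N\le q\le k/N+1/Q$ and $|D|\le Q$ we get
$$108/\varepsilon^2\le kp/4\le\mu\le k+1 .$$
The size $|\sigma(D)|$ is a sum of pairwise independent indicators, so it has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, (1) fails with probability at most $9/(\varepsilon^2\mu)\le1/12$. If (1) holds, then $|\sigma(D)|\le\frac43(k+1)\le2k$. □

**Medians.** We reduce the error probability in the usual way. Let $r$ be the least odd integer that is at least $8\ln(n^2/\delta)$.

FACT 2. *If each of $r$ independent estimates lies in a given interval with probability at least $3/4$, then their median lies outside it with probability at most $\delta/n^2$.*

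PROOF. Let $F$ count the estimates outside the interval. Then $\mathbb E[3^F]\le(3/2)^r$. The median is outside only if $F\ge r/2$. By Markov's inequality, this has probability at most $(3/4)^{r/2}\le e^{-r/8}\le\delta/n^2$. □

A median of $r$ numbers can be computed in time $\mathcal O(r)$ [3].

## 4. LINEAR SPACE

### 4.1 Lower bound

The following form of Theorem 3 of [13] shows that space linear in $n$ is needed. As in [13], it is a reduction from set disjointness. The proof is in the Appendix and is not used elsewhere.

THEOREM 1. *Fix $\gamma>0$ and let $G$ be a directed path on $n$ vertices. Suppose that an algorithm makes a constant number of passes and, with probability at least $1/2+\gamma$, distinguishes streams in which all influence probabilities are $0$ from streams in which one of them is $1/2$. Then on some stream it uses $\Omega(n)$ bits in expectation.*

### 4.2 Landmark model

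The *record* of a triple $(u,a,t)$ is $(h(a),a,t)$. Records are ordered by hash value, with ties broken by $a$. The *sketch* of a set of actions of one user consists of its $2k$ smallest records, or all of them if there are fewer. Algorithm 1 keeps, for each user $u$, the sketch $M_u$ of $A_u$ and the counter $c_u=|A_u|$.

**Algorithm 1: STRIP with counters (one copy)**

```
PROCESSSTREAM
Input: stream S, int k, hash function h
for (u, a, t) in S do
    c_u ← c_u + 1
    insert (h(a), a, t) into M_u
    if |M_u| > 2k then delete the largest record of M_u

ESTIMATE
Input: edge (u, v), threshold τ
q ← q(c_u + c_v)
R_u, R_v ← the records of M_u, M_v with hash value below q
Y ← number of actions that occur in R_u or in R_v
X ← number of actions that occur in both, with 0 < t_v − t_u ≤ τ
return X/Y   (0 if Y = 0)
```

THEOREM 2. *Let $G$ be a connected graph with $n$ vertices and $m$ edges, and let $\mathcal S$ be a stream of $s$ triples in which no user repeats an action. There is a one-pass algorithm that, with probability at least $1-\delta$, estimates $p_{uv}$ within a factor $1\pm\varepsilon$ simultaneously for all edges with $p_{uv}\ge p$. In the worst case it uses*
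$$\text{time }\ \mathcal O\Big(\big(s\log\tfrac1{\varepsilon p}+\tfrac m{\varepsilon^2p}\big)\log\tfrac n\delta\Big)\quad\text{and space }\ \mathcal O\Big(\tfrac n{\varepsilon^2p}\log\tfrac n\delta\Big).$$

PROOF. Fix an edge with $p_{uv}\ge p$, and write $P=A_{u2v}$, $U=A_{u|v}$ and $N=c_u+c_v$. None of these depends on $h$, and
$$pN/2\le p|U|\le|P|\le|U|\le N .$$
By Fact 1, with probability at least $5/6$ both $P$ and $U$ satisfy (1). Assume that they do.

Then $|\sigma(A_u)|\le|\sigma(U)|\le2k$. The sampled actions of $u$ precede all other actions of $u$ in the order of records, so all of them are in $M_u$. The same holds for $v$. Hence $X=|\sigma(P)|$ and $Y=|\sigma(U)|$, and (1) gives
$$1-\varepsilon\le\frac{1-\varepsilon/3}{1+\varepsilon/3}\le\frac{X/Y}{p_{uv}}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon. \tag{2}$$
Run $r$ independent copies and report the median for each edge. By Fact 2 and a union bound over at most $n^2$ edges, all the required estimates are accurate with probability at least $1-\delta$.

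Store each $M_u$ in a balanced search tree. One copy then uses $\mathcal O(nk)$ words and $\mathcal O(\log k)$ time per triple. An edge takes time $\mathcal O(k)$, since $X$ and $Y$ are found by merging two sorted lists. Initialization takes time $\mathcal O(n)=\mathcal O(m)$. Multiplying by $r$ gives the stated bounds. □

### 4.3 Sliding window model

We use the coarsest exponential histogram [6], with at most two buckets of each size. Low precision is enough because the histogram only sets the sampling rate. Expired actions are removed from the sample exactly, using their recorded times.

The recent actions of each user are divided into consecutive *buckets*. A bucket stores its size, the time of its newest action, and its sketch as a sorted list. To *clean* a user is to delete, oldest first, the buckets whose newest action has left the window.

**Algorithm 2: Sliding windows (one copy)**

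```
PROCESSSTREAM
for (u, a, t) in S do
    clean u
    give u a new bucket of size 1, holding (h(a), a, t)
    while u has three buckets of equal size do
        merge the older two, keeping their 2k smallest records

REPORT
for each user u do
    clean u
    c_u ← total size of the buckets of u
    M_u ← the 2k smallest records in these buckets,
          found by merging from newest to oldest
    remove from M_u the records with time outside W
for each edge (u, v) do output ESTIMATE(u, v, τ)
```

THEOREM 3. *Let $G$ and $\mathcal S$ be as in Theorem 2, with $\mathcal S$ in time order, and fix a reporting time with window $W$. There is a one-pass algorithm that, with probability at least $1-\delta$, estimates $p^W_{uv}$ within a factor $1\pm\varepsilon$ simultaneously for all edges with $p^W_{uv}\ge p$. It has the time bound of Theorem 2 and uses worst-case space*
$$\mathcal O\Big(\tfrac n{\varepsilon^2p}\log w\log\tfrac n\delta\Big).$$

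PROOF. The bucket sizes of a user are powers of two and do not decrease with age, and every power up to the largest occurs once or twice. Both cleaning and insertion, with its merges, preserve this property.

Let $B_u$ be the set of actions covered by the buckets of $u$ after cleaning. Suppose that the oldest bucket has size $2^j$. Its newest action and all later buckets lie in the window, so
$$|A_u^W|\ge1+(1+2+\dots+2^{j-1})=2^j .$$
Fewer than $2^j$ actions of $B_u$ have expired, and only expired actions are ever deleted. Therefore
$$A_u^W\subseteq B_u\quad\text{and}\quad|B_u|\le2|A_u^W|, \tag{3}$$
which also holds when $u$ has no bucket. Since $2^j\le w$, a user has $\mathcal O(\log w)$ buckets, and this gives the space bound.

Fix an edge with $p^W_{uv}\ge p$. Write $P=A^W_{u2v}$, $U=A^W_{u|v}$, $B=B_u\cup B_v$ and $N=|B_u|+|B_v|$. None of these depends on $h$, and by (3)
$$pN/4\le p|U|\le|P|\le|U|\le|B|\le N .$$
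By Fact 1, with probability at least $3/4$ all of $P$, $U$ and $B$ satisfy (1). In that case $|\sigma(B)|\le2k$, so the sketches of $B_u$ and $B_v$ contain $\sigma(B_u)$ and $\sigma(B_v)$. REPORT computes these sketches, because the $2k$ smallest records of a union lie in the sketches of its parts. After expired records are removed, ESTIMATE finds $X=|\sigma(P)|$ and $Y=|\sigma(U)|$, and (2) holds. Taking medians of $r$ copies finishes the accuracy proof as before.

It remains to bound the time of one copy. There are at most $s/2^{j+1}$ merges of two buckets of size $2^j$, each costing $\mathcal O(\min\{2^j,k\})$. The sum over $j$ is $\mathcal O(s\log k)$. Deleting a bucket is charged to its creation. In REPORT, the buckets newer than one of size $2^j$ cover fewer than $3\cdot2^j$ actions, so merging that bucket costs $\mathcal O(2^j)$. All the $M_u$ are thus built in time $\mathcal O(s+n)$, and each edge then costs $\mathcal O(k)$. □

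## 5. CONCLUSION AND FUTURE WORK

When counters set the sampling rate, the linear-space guarantees of STRIP follow from one variance bound. We apply it to two sets in the landmark model and to three in the sliding-window model. In both cases, the event that makes the sample accurate also ensures that it was stored.

We have not optimized constants or run experiments. It would be useful to compare this estimator with the bottom-$k$ estimator on real data, since it reads only part of each sketch.

## 6. REFERENCES

[1] A. Aamand, D. Das, E. Kipouridis, J. B. T. Knudsen, P. M. R. Rasmussen, and M. Thorup. No repetition: Fast streaming with highly concentrated hashing. arXiv:2004.01156, 2020.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *RANDOM'02*.

[3] M. Blum, R. W. Floyd, V. R. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4):448–461, 1973.

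[4] A. Z. Broder. On the resemblance and containment of documents. In *SEQUENCES'97*.

[5] M. Bury, C. Schwiegelshohn, and M. Sorella. Efficient similarity search in dynamic data streams. arXiv:1605.03949, 2016.

[6] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6):1794–1813, 2002.

[7] G. Feigenblat, E. Porat, and A. Shiftan. Exponential time improvement for min-wise based algorithms. *Inf. Comput.*, 209(4):737–747, 2011.

[8] P. B. Gibbons and S. Tirthapura. Estimating simple functions on the union of data streams. In *SPAA'01*.

[9] P. B. Gibbons and S. Tirthapura. Distributed streams algorithms for sliding windows. In *SPAA'02*.

[10] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan. Learning influence probabilities in social networks. In *WSDM'10*.

[11] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan. A data-based approach to social influence maximization. *PVLDB*, 5(1):73–84, 2011.

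[12] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4):545–557, 1992.

[13] K. Kutzkov, A. Bifet, F. Bonchi, and A. Gionis. STRIP: Stream learning of influence probabilities. In *KDD'13*.

[14] M. Thorup. Bottom-k and priority sampling, set similarity and subset sums with minimal independence. In *STOC'13*. Full version: arXiv:1303.5479.

[15] M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22(3):265–279, 1981.

## 7. APPENDIX

PROOF (of Theorem 1). We use the following result [12]. Suppose Alice holds $x\in\{0,1\}^\ell$ and Bob holds $y\in\{0,1\}^\ell$. Deciding whether $x_i=y_i=1$ for some $i$, with error at most a constant below $1/2$, requires $\Omega(\ell)$ bits of communication.

Let $\ell=\lfloor n/2\rfloor$, and name the first $2\ell$ vertices of the path $u_1,v_1,\dots,u_\ell,v_\ell$. Take distinct actions $a_i,b_i$ for $1\le i\le\ell$. In Alice's part of the stream, at time $0$, both $u_i$ and $v_i$ perform $b_i$, and $u_i$ performs $a_i$ if $x_i=1$. In Bob's part, at time $\tau$, user $v_i$ performs $a_i$ if $y_i=1$. Then $p_{u_iv_i}=1/2$ whenever $x_i=y_i=1$, and all other influence probabilities are $0$.

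The players simulate the algorithm by exchanging its memory a constant number of times. If its expected peak memory is at most $C$ on every stream, they abort when the memory exceeds $2C/\gamma$. By Markov's inequality they still succeed with probability at least $1/2+\gamma/2$. Hence $C=\Omega(n)$. □

**A convention on repeats is necessary.** Suppose that users may repeat actions and that any pair of performances may witness a propagation. Let $G$ contain all edges from a set $L$ to a disjoint set $R$, each of size $n/2$, and let $H\subseteq E$. Consider this stream with two actions $a$ and $b$:

- Everyone performs $a$ at time $0$.
- The users of $L$ perform $b$ at time $0$, and those of $R$ at time $\tau$.
- For the $i$-th edge $(u,v)$ of $H$, $i\ge1$, user $u$ performs $a$ at time $3i\tau$ and user $v$ performs it at time $(3i+1)\tau$.

Then $p_{uv}=1$ on $H$ and $p_{uv}=1/2$ elsewhere. With $p=1/2$, $\varepsilon=1/4$ and $\delta=1/3$, the estimates determine $H$ with probability at least $2/3$. So for some fixing of the random bits, the memory at the end of the stream takes at least $\frac23\cdot2^{n^2/4}$ different values. This requires $\Omega(n^2)$ bits, whereas the space bound of Theorem 2 is $\mathcal O(n\log^2n)$ bits here.

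**Counting first performances.** Theorem 2 remains true if repeats may occur and only the first occurrence of each pair $(u,a)$ counts. Let $M_u$ ignore an action that it already holds. A discarded action cannot return, since $2k$ smaller records are present from then on. Thus $M_u$ is the sketch of the first performances.

Only the counters must change. By [2], the number of distinct elements in a stream can be estimated within a factor $1\pm1/3$ with probability $1-\delta'$, using $\mathcal O(\log\frac1{\delta'})$ words and that much time per element. Run this for each user with $\delta'=\delta/(2n)$, independently of our hash functions, and let $c_u$ be $3/2$ times the estimate.

With probability at least $1-\delta/2$ we have $|A_u|\le c_u\le2|A_u|$ for all $u$. Condition on any such values. Then $|U|\le N\le4|U|$ for every edge, which is enough for Fact 1. The proof of Theorem 2 now applies with $\delta/2$ in place of $\delta$, and the time and space bounds are unchanged.
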